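# Shock-Free Water Hammer at Low Mach Number: Global Regularity and All-Time Validity of the Semilinear Model in a Single Penstock

Claude

*Autonomous unpublished manuscript*

**Keywords:** water hammer, quasilinear hyperbolic systems, quadratic friction, global regularity, shock formation, low Mach number, model error

## ABSTRACT

Water hammer is usually computed with a semilinear model obtained by deleting the convective terms from the equations of compressible pipe flow. The deleted terms create shocks, and they have the same order as the quadratic friction that is kept. This paper studies the full quasilinear system in one conduit between a constant-head reservoir and a closed valve, where the linearisation at rest has no dissipation. Let $\kappa$ be the friction number. We prove that the solution stays Lipschitz for all time, and decays in $L^2$ at least like $1/t$, if the Lipschitz norm of the data is at most a small multiple of $\kappa$ and the scaled elevation profile is at most a small multiple of $\kappa^2$. The threshold on the data has the optimal order as $\kappa\to0$. Without friction, or with a closed end in place of the reservoir, arbitrarily small data can blow up. For a fixed Lipschitz closure law and small Mach number $\mathrm{Ma}$, we then justify the semilinear model uniformly on $0\le t<\infty$. Its error, relative to the Joukowsky rise, is $O(\mathrm{Ma})$ pointwise in a level conduit. In an inclined conduit it is $O(\mathrm{Ma}\log(1/\mathrm{Ma}))$ in $L^2$, provided that the slope term is retained. Omitting that term can cause a relative error of order one.

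## NOMENCLATURE

All quantities below are nondimensional.

| Symbol | Definition |
|---|---|
| $h,v$ | head and velocity in the full system |
| $H,V$ | head and velocity in the semilinear model |
| $a,\bar a$ | wave speed, and its value at rest |
| $\kappa$ | friction number $fL/(2D)$ |
| $z,\gamma$ | elevation profile, and its $C^2$ norm |
| $\epsilon,\delta$ | amplitude and Lipschitz size of the data |
| $w_\pm,W_\pm$ | Riemann invariants of the two systems |

## 1. INTRODUCTION

Closing the guide vanes of a hydropower unit launches a pressure wave that travels between the valve and the reservoir many times before friction removes it. Design calculations and state estimators describe this wave by the linear acoustic equations with a Darcy–Weisbach term. Salem and Saif [1] bound the error of a neural surrogate for this model by its residuals. As they point out, their errors are measured against the model, and the accuracy of the model is a separate question.

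Their assumption A3 discards convective acceleration because the Mach number is small. However, their scaled friction coefficient is $\lambda=\kappa\,\mathrm{Ma}$, with $\kappa=2.25$ in their case study. Friction and convection therefore act on the same time scale, about $1/\mathrm{Ma}$ transits. Comparing magnitudes cannot justify keeping one and discarding the other.

There is also a qualitative difficulty. Convection steepens compressions, and without dissipation small waves on a bounded interval typically break [4, 5]. After closure, neither boundary absorbs a linear wave and the linearisation of the friction term vanishes. It is thus unclear whether the physical solution even remains continuous.

We show that it does, by combining two effects. The reservoir reflects a compression as an expansion, so steepening cancels to leading order over two round trips. The remainder is proportional to the wave amplitude, which is not integrable in time. A momentum identity shows that each characteristic meets enough friction to absorb its own remainder, although the friction coefficient vanishes wherever the flow reverses.

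### 1.1. Contributions

The results concern a single conduit with quasi-steady friction and no cavitation.

1. **Global regularity without linear dissipation.** Data with Lipschitz norm at most $c\kappa$ produce no shock, for any smooth barotropic law and any elevation profile with $\gamma\le c\kappa^2$. In a level conduit the peak amplitude is comparable to $\epsilon/(1+\kappa\epsilon t)$ (Theorem 6).

2. **Validity of the semilinear model for all time.** Under the same hypotheses we bound the model error independently of the horizon (Theorem 8). For fixed $\kappa$ and a level conduit, the bound is pointwise and has the optimal order. Corollary 11 covers a complete load rejection with a Lipschitz closure law.

3. **Sharpness.** For constant wave speed in a level conduit, small pulses of size $\delta\gg\kappa$ blow up after a time of order $\delta^{-2}$. With two closed ends, arbitrarily small data can blow up whatever the friction (Theorem 9).

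4. **A necessary correction for high heads.** If the drop of the penstock is comparable to the Joukowsky rise, the model without a slope term is not uniformly valid in time (Proposition 10).

### 1.2. Organisation

Section 2 places the results in the literature, and Section 3 introduces the two systems. Section 4 develops the estimates along reflected characteristics. Section 5 proves the main results, Section 6 discusses their scope, and Section 7 concludes. Two supporting calculations are in the appendices.

## 2. RELATED WORK

**Hydraulic transient modelling.** The semilinear equations and their formal derivation are covered in [2, 3]. For the corresponding wave equation with power damping, polynomial energy decay goes back to Nakao [6], whose difference-inequality method we use. One-dimensional $L^p$ estimates are due to Haraux [7]. For the quasilinear water hammer problem, Luskin and Temple [8] constructed global weak solutions, which may contain shocks.

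**Global smooth solutions.** The classical results use linear dissipation, either in the interior (Nishida [9]) or at the boundary (Greenberg and Li [10]). Luskin [11] treats pipe flow with a friction law that includes the linear laminar range. Sugiyama [12] allows a prescribed linear damping that decays in time. For nonlinear friction, Gugat and Ulbrich [13] give special global solutions, and Yu, Zhang and Sun [14] treat perturbations of supersonic flow. To our knowledge, neither small-data global regularity nor an all-time model error bound was known for purely quadratic friction between two perfectly reflecting ends.

**Steepening and its cancellation.** The Riccati equation for the gradient is due to Lax [4], and Chen and Young [15] give a version for inhomogeneous media. Klainerman and Majda [5] prove small-data breakdown for nonlinear strings. The cancellation of quadratic distortion at an open end is known from formal nonlinear acoustics, notably the work of Seymour and Mortell [16]. Temple and Young [17] balance compression against rarefaction to construct special periodic solutions with nonconstant entropy. The new step here is to control what the cancellation leaves behind, on every characteristic and for infinite time.

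## 3. PROBLEM FORMULATION

### 3.1. Governing Systems

Consider a conduit of length $L$, diameter $D$ and Darcy factor $f$. Let $a_0$ be the wave speed at the intake and $g_0$ the gravitational acceleration. We scale distance by $L$, time by $L/a_0$, velocity by $a_0$, and head and elevation by $a_0^2/g_0$. Head is measured from the reservoir level and elevation from the intake.

With no convective term removed, the balance laws of [1, Appendix A] read

$$h_t+v(h_x-z')+a^2v_x=0,\qquad v_t+vv_x+h_x+\kappa\phi(v)=0, \tag{1}$$

where $0<x<1$ and $\phi(v)=v|v|$. The wave speed $a=a(h-z)$ is a smooth positive function with $a(0)=1$. The profile satisfies $z\in C^2[0,1]$ and $z(0)=0$. We call the conduit *level* if $z\equiv0$. After closure the boundary conditions are

$$h(0,t)=0,\qquad v(1,t)=0. \tag{2}$$

Put $\bar a(x)=a(-z(x))$. The semilinear model, with the same boundary conditions, is

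$$H_t-z'V+\bar a^2V_x=0,\qquad V_t+H_x+\kappa\phi(V)=0. \tag{3}$$

For $z\equiv0$, dividing both unknowns by $\mathrm{Ma}$ gives the system of [1].

The data $(h_0,v_0)$ are Lipschitz and satisfy (2). Writing $\|\cdot\|_p$ for the $L^p(0,1)$ norm, we set

$$\epsilon=\|(h_0,v_0)\|_\infty,\qquad \gamma=\|z\|_{C^2},\qquad \delta=\|(h_0,v_0)\|_{W^{1,\infty}}+\gamma/\kappa .$$

Fix any $\kappa_*>0$ and let $0\le\kappa\le\kappa_*$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\kappa_*$ and the function $a$.

### 3.2. Characteristic Structure and Well-Posedness

Define

$$s=\int_0^h\frac{dy}{a(y-z)},\qquad w_\pm=s\pm v,\qquad |w|=\max(|w_+|,|w_-|).$$

Then $s=h/\bar a+O(h^2)$, $h_t=as_t$ and $h_x=as_x-z'(a/\bar a-1)$. For a direction $\sigma=\pm1$ write

$$r=w_\sigma,\qquad \tilde r=w_{-\sigma},\qquad u=\sigma v=\tfrac12(r-\tilde r),\qquad \Lambda=a+u .$$

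System (1) becomes

$$(\partial_t+\sigma\Lambda\partial_x)\,r=F,\qquad F=-\kappa\phi(u)+\sigma z'\,\frac{\Lambda-\bar a}{\bar a}. \tag{4}$$

With $\mu=\gamma+\kappa|w|$, we have $F=O(\mu|w|)$ and $\nabla_wF=O(\mu)$. Conditions (2) become $w_+=-w_-$ at the reservoir and $w_+=w_-$ at the valve.

A *ray* is a curve with $\dot x=\sigma\Lambda$ whose direction reverses at each end. A dot denotes differentiation along a ray. The *parity* $\chi=\pm1$ starts at $1$ and changes sign at each visit to the reservoir. Thus $\chi r$ is continuous along a ray, with derivative $\chi F$. A *trip* is the part of a ray between consecutive visits to the reservoir.

We always work where $\gamma+|w|\le\eta_0$, for a small constant $\eta_0$. Every transit then lasts between $0.9$ and $1.1$ time units.

We use the standard local theory [18]. For $C^1$ data satisfying the compatibility conditions of orders zero and one, there is a unique local $C^1$ solution. It continues while the state stays in the above region and its $C^1$ norm stays bounded. The first derivatives of $w_\sigma$ satisfy the differentiated equations along their own characteristics.

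In a level conduit, $r\dot r\le0$ wherever $|r|\ge|\tilde r|$. This gives the maximum principle

$$t\mapsto\|w(t)\|_\infty\ \text{ is nonincreasing.} \tag{5}$$

It also holds with two closed ends.

For (3), put $W_\pm=H/\bar a\pm V$. These satisfy (4) with speed $\bar a$ and a source $\bar F$ obtained by linearising $\Lambda-\bar a$ in $w$. Hence $F-\bar F=O(\gamma|w|^2)$, and the reflection rules are unchanged. Rays of speed $\bar a$ are called *acoustic rays*. The flow $S_t$ of (3) is nonexpansive in a norm equivalent to $\|\cdot\|_2$, and also in $\|\cdot\|_\infty$ if the conduit is level (Appendix B).

## 4. METHOD

Throughout this section $w$ is a $C^1$ solution on $[0,T]$. Where indicated, we assume

$$\gamma+|w|+|w_t|+|w_x|\le\eta\le\eta_0\quad\text{on }[0,1]\times[0,T]. \tag{6}$$

### 4.1. Bounded Time Intervals

**Lemma 1.** Assume (6). For $t,t'\in[0,T]$ with $|t-t'|\le6$,

$$\|w(t')\|_p\le C\|w(t)\|_p\quad(p=2,\infty),\qquad \Big|\int_t^{t'}v(0,\cdot)^2\Big|\le C\|w(t)\|_2^2 .$$

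For a trip launched at time $\tau$, the time of passage through a given $x$ on either leg has $\tau$-derivative $1+O(\eta)$.

*Proof.* For $p=\infty$, integrate $|\dot r|\le C\eta|w|$ along rays and apply Grönwall's inequality. For $p=2$, (4) gives

$$(w_\sigma^2)_t+\sigma(\Lambda w_\sigma^2)_x=O(\eta|w|^2).$$

Integrate with weight $1+x$ for $w_+$ and weight $3-x$ for $w_-$. The fluxes cancel at $x=1$. At $x=0$ they contribute $(1+v)v^2-3(1-v)v^2\le-v^2$. Grönwall's inequality yields the forward bound and the trace bound. Exchanging the weights yields the backward bound.

Finally, each leg solves $dt/dx=\sigma/\Lambda$, and $\partial_t(1/\Lambda)=O(\eta)$. ■

### 4.2. A Momentum Identity Along Rays

For a ray segment $\Gamma$ over a time interval $J$ of length at most $5$, define

$$d=\int_\Gamma|u|\,dt,\quad m=\int_\Gamma|w|\,dt,\quad M=\sup_J\|w\|_\infty,\quad E=\int_J\big(v(0,t)^2+\|v(t)\|_2^2\big)dt .$$

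Always $E\le CM^2$. Under (6), Lemma 1 also gives $E\le C\|w(t)\|_2^2$ for every $t\in J$. Let $\Phi(x,t)=\int_0^xv(y,t)\,dy$.

**Lemma 2.** Along $\Gamma$, the quantity $\chi r$ varies by $O((\gamma+M)m)$, and

$$\int_\Gamma(s-u)\,dt=\Phi(\text{start})-\Phi(\text{end})+O\big((\gamma+M)m+E\big). \tag{7}$$

If $\Gamma$ is a trip on which $r$ has initial value $r_\Gamma$, then

$$\int_\Gamma u\,dt\ \text{ and }\ \int_\Gamma s\,dt\ \text{ both equal }\ r_\Gamma+O\big((\gamma+M)m+E\big), \tag{8}$$

$$\sup_\Gamma|r|\le Cm,\qquad m\le C(d+E). \tag{9}$$

*Proof.* The first claim follows from the bound on $F$. The momentum equation is $v_t+(h+v^2/2)_x=-\kappa\phi(v)$. Since $v\dot x=u(a+u)$, it gives

$$\dot\Phi=-\big(h-au-\tfrac12u^2\big)+\tfrac12v(0,t)^2-\kappa\int_0^{x(t)}\phi(v)\,dy .$$

The expression in parentheses is $s-u+O((\gamma+M)|w|)$. Integration proves (7).

On a trip $\chi$ is constant, so $\sup|r|\le\min|r|+C(\gamma+M)m\le Cm$. The trip lasts $2+O(\gamma+M)$, and therefore

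$$\int_\Gamma(s+u)\,dt=\int_\Gamma r\,dt=2r_\Gamma+O((\gamma+M)m).$$

Since $\Phi$ vanishes at both ends of a trip, (7) now gives (8). Finally, $|w|\le|r|+2|u|$ and (8) imply $m\le C(d+E)+C\eta_0m$. The last term is absorbed. ■

Inequality (9) is the central estimate. It bounds the whole amplitude seen on a trip by the velocity seen on that same trip, up to a quadratic error. Friction acts only through the velocity.

### 4.3. Cancellation of Steepening

**Lemma 3.** There are $C^1$ functions $A(r,\tilde r,x)=1+O(\gamma+|w|)$ and $P_\sigma(r,\tilde r,x)=O(\mu|w|)$ such that $G=A\,\partial_tw_\sigma+P_\sigma$ satisfies

$$\dot G=kG^2-\kappa|u|G+O\big(\mu|w|(1+|G|)\big),\qquad k=\frac{\partial_r\Lambda}{\Lambda A}, \tag{10}$$

between reflections. At a closed end $G$ is continuous. At the reservoir, $G^{\rm out}=-G^{\rm in}+O(\mu|r|)$. If $a\equiv1$ and $z\equiv0$, then $A=1+s/2+O(|w|^2)$.

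This is Lax's change of variable, with a correction that removes the coupling through the source. The calculation is in Appendix A.

**Lemma 4.** Assume (6), and put $\nu=\gamma+\kappa\sup|w|+\eta^2$. Along each ray there is a function $Y$, with $|G|/2\le|Y|\le2|G|$, such that

$$\dot Y=-\kappa|u|Y+O(\nu|w|). \tag{11}$$

It is continuous except for jumps of size $O(\nu|r|)$ at the reservoir.

*Proof.* Put $Z=\chi G=O(\eta)$. By Lemma 3, its jumps are $O(\mu|r|)$ and

$$\dot Z=\chi kZ^2-\kappa|u|Z+O(\mu|w|).$$

Let $k_0(x)=k(0,0,x)/\bar a(x)$ and define

$$K(t)=\int_0^t\chi\,k_0(x)\,\Lambda\,dt' .$$

Because $\Lambda\,dt=|dx|$, every complete trip contributes exactly $2\chi\int_0^1k_0\,dx$. The signs alternate, so $|K|\le C$ independently of $t$. Also $\chi k-\dot K=O(|w|)$.

Set $Y=Z/(1+KZ)$. Then

$$\dot Y=\frac{\dot Z-\dot KZ^2}{(1+KZ)^2}=-\kappa|u|Y+O\big((\mu+\eta^2)|w|\big).$$

The bound on the jumps follows from the continuity of $K$. ■

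## 5. THEORETICAL ANALYSIS

### 5.1. Energy Decay

The constant-head condition admits a cubic energy flux of either sign, of the same order as the frictional loss. This flux also cancels over two trips.

**Proposition 5.** There is $c_1>0$ such that (6) with $\eta\le c_1\kappa$ implies

$$\|w(t)\|_2\le\frac{C\epsilon}{1+\kappa\epsilon t}\qquad(0\le t\le T).$$

*Proof.* Let $\rho(y)=\exp\int_0^ya^{-2}$. With $\rho$ evaluated at $h-z$, the first equation of (1) is $\rho_t+(\rho v)_x=0$. The energy

$$\mathcal E=\int_0^1\Big(\tfrac12\rho v^2+\int_0^hy\,\rho'(y-z)\,dy\Big)dx$$

is comparable to $\|w\|_2^2$, and its flux is $\rho v(h+v^2/2)$. Writing $v_r(t)=v(0,t)$, we obtain

$$\mathcal E'=-\kappa\int_0^1\rho|v|^3dx+\tfrac12v_r^3. \tag{12}$$

Let $\theta(\tau)$ be the return time of the trip launched at $\tau$, and let $m(\tau),d(\tau)$ refer to that trip. Put $t_0=0$ and $t_{n+1}=\theta(t_n)$. For $t_{n+2}\le T$ define

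$$\mathcal E_n=\mathcal E(t_n),\qquad I=\int_{t_n}^{t_{n+2}}\!\!\int_0^1|v|^3\,dx\,dt,\qquad Q=\int_{t_n}^{t_{n+1}}m(\tau)^3d\tau .$$

At time $t_{n+1}$, the trips launched during $[t_n,t_{n+1}]$ cover the conduit once in each direction. By Lemma 1, the Jacobian has modulus $1+O(\eta)$. Lemma 1 and the first bound in (9) give

$$\mathcal E_n\le C\|w(t_{n+1})\|_2^2\le C\int_{t_n}^{t_{n+1}}m^2d\tau\le CQ^{2/3}. \tag{13}$$

Next, $d^3\le C\int_\Gamma|v|^3|dx|$. Integrate in $\tau$, and change variable from $\tau$ to $t$ at fixed $x$. This gives $\int d^3d\tau\le CI$. By (9), $Q\le C(I+\mathcal E_n^3)$. Since (13) implies $\mathcal E_n^3\le C\eta^3Q$, we conclude that $Q\le CI$.

The trace $v_r(\tau)$ is the value of $r$ at launch. Thus $|v_r(\tau)|\le Cm(\tau)$ and $v_r(\theta(\tau))=-v_r(\tau)+O(\eta m(\tau))$. As $\theta'=1+O(\eta)$,

$$\Big|\int_{t_n}^{t_{n+2}}v_r^3\,dt\Big|=\Big|\int_{t_n}^{t_{n+1}}\big(v_r^3+(v_r\circ\theta)^3\,\theta'\big)d\tau\Big|\le C\eta Q .$$

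For small $c_1$, (12) and (13) therefore yield

$$\mathcal E_{n+2}\le\mathcal E_n-c\kappa\,\mathcal E_n^{3/2}.$$

Unless the solution vanishes, it follows that $\mathcal E_{n+2}^{-1/2}\ge\mathcal E_n^{-1/2}+c\kappa/2$. Sum over even $n$, and use Lemma 1 for intermediate times. ■

### 5.2. Global Regularity

**Theorem 6.** There is $c_0>0$ with the following property. If $0<\kappa\le\kappa_*$ and $\delta\le c_0\kappa$, then (1)–(2) has a unique global Lipschitz solution. For all $t\ge0$,

$$\|(h,v)(t)\|_{W^{1,\infty}}\le C\delta,\qquad \|(h,v)(t)\|_2\le\frac{C\epsilon}{1+\kappa\epsilon t}. \tag{14}$$

The solution is $C^1$ if the data are $C^1$ and compatible to first order. In a level conduit,

$$\frac{c\,\epsilon}{1+\kappa\epsilon t}\le\|(h,v)(t)\|_\infty\le\frac{C\epsilon}{1+\kappa\epsilon t}. \tag{15}$$

*Proof.* We first take compatible $C^1$ data.

*Step 1: the gradient bound.* Suppose that (6) holds on $[0,T]$ with $\eta=R\delta$, where $R$ is a large constant. If $Rc_0$ is small, Proposition 5 applies. Interpolation between $L^2$ and $W^{1,\infty}$ gives

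$$\sup|w|\le C\epsilon^{2/3}\eta^{1/3}\le CR^{1/3}\delta .$$

Consequently

$$\nu/\kappa\le C\delta\,(1+R^{1/3}+R^2c_0). \tag{16}$$

Fix a ray starting at time zero, with complete trips $\Gamma_0,\Gamma_1,\dots$. Let $d_n,E_n$ be the associated quantities, and let $y_n$ be the value of $|Y|$ at the start of $\Gamma_n$. Integrating (11), adding the jump and applying (9), we find

$$y_{n+1}\le e^{-\kappa d_n}y_n+C\nu(d_n+E_n).$$

Since $\kappa d_n\le1$, this implies

$$y_{n+1}\le e^{-\kappa d_n}y_n+\big(1-e^{-\kappa d_n}\big)\frac{C\nu}{\kappa}+C\nu E_n .$$

The first two terms form a convex combination. By induction,

$$y_n\le\max\{y_0,\,C\nu/\kappa\}+C\nu\sum_jE_j .$$

Proposition 5 gives $\sum_jE_j\le C\sum_j\epsilon^2(1+\kappa\epsilon j)^{-2}\le C\epsilon/\kappa$. Initially $|Y|\le C\delta$, and the incomplete first and last trips each add at most $C\nu$. Hence $|Y|\le C(\delta+\nu/\kappa)$ along the entire ray.

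Every point lies on such a ray in each direction. Recovering $w_t$ from $G$ and $w_x$ from (4), and using (16), we get

$$\gamma+|w|+|w_t|+|w_x|\le C\delta\,(1+R^{1/3}+R^2c_0).$$

Here $C$ is independent of $R$ and $T$. Choose $R$ large and then $c_0$ small, so that the right side is at most $R\delta/2$. A continuity argument and the local theory give global existence and (14).

*Step 2: the level case.* Put $M(t)=\|w(t)\|_\infty$. Since $|\dot r|\le\kappa M^2$, we have $M'\ge-\kappa M^2$ almost everywhere. This proves the lower bound in (15).

For the upper bound, fix $t$, write $M=M(t)$, and follow any ray over $[t,t+6]$. By (5), $|w|\le M$ there. Let $0<b\le1/2$ be a constant to be chosen.

If $|r|\le(1-b)M$ at some moment, then

$$|r(t+6)|\le(1-b)M+6\kappa M^2\le M-\kappa M^2,$$

provided that $7\kappa M\le b$.

Otherwise $u\operatorname{sgn}r\ge-bM/2$ throughout, so

$$\tfrac{d}{dt}|r|\le-\kappa u^2+\kappa b^2M^2 .$$

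The segment contains a complete trip, on which (9) gives $M/2\le C(d+M^2)$. Thus $\int u^2dt\ge cM^2$, with $c$ independent of $b$.

Fix $b$ small and decrease $c_0$ if necessary. The two cases together give $M(t+6)\le M-c\kappa M^2$, and iteration proves (15).

*Step 3: Lipschitz data.* Approximate the data uniformly by $C^1$ data satisfying (2). First-order compatibility can be arranged by changing the derivatives in shrinking neighbourhoods of the ends, keeping the Lipschitz norms below $C\delta$. After a further decrease of $c_0$, the Arzelà–Ascoli theorem gives a solution with the stated bounds. Uniqueness follows from the weighted estimate of Lemma 1, applied to the difference of two Lipschitz solutions. ■

### 5.3. The Model Error

The convective residual can have size $\epsilon\delta$ and persist for a time $1/(\kappa\epsilon)$. Integrating it directly gives a bound as large as the solution. We gain an extra factor by comparing the systems over one acoustic period, $T_0=4\int_0^1dx/\bar a$.

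**Lemma 7.** Let $w$ be a $C^1$ solution from Theorem 6. Fix $t_0\ge0$, and put $t_1=t_0+T_0$, $M=\|w(t_0)\|_\infty$ and $W(t)=S_{t-t_0}w(t_0)$. For $p=2,\infty$,

$$\sup_{t_0\le t\le t_1}\|(w-W)(t)\|_p\le C\delta\,\|w(t_0)\|_p, \tag{17}$$

$$\|(w-W)(t_1)\|_p\le C\delta\,(\gamma+M)\,\|w(t_0)\|_p. \tag{18}$$

*Proof.* Acoustic rays preserve the measure $dx/\bar a$ on pairs $(x,\sigma)$. By Minkowski's inequality, the integral of a function $\varphi$ along these rays has $L^p$ norm at most $C\int\|\varphi(t)\|_p\,dt$ as a function of the starting point.

On $[t_0,t_1]$ we have $|w|+|W|\le CM$. Along an acoustic ray, the derivative of $w_\sigma-W_\sigma$ is $O(\delta|w|+\delta|w-W|)$. Grönwall's inequality and Lemma 1 prove (17).

Now fix $(x,\sigma)$. Follow the true ray $\Gamma$ and the acoustic ray $\bar\Gamma$ from $(x,t_0)$ through a total distance $4$. They visit the same positions in the same order, and end at $(x,t')$ and $(x,t_1)$ respectively. Let $m$ and $\bar m$ be the integrals of $|w|$ along them.

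At equal distances travelled, the two times differ by $O(m)$. The values of $w$ therefore differ by $O(\delta m)$. It follows that

$$m\le C\bar m,\qquad \|\bar m\|_p\le C\|w(t_0)\|_p .$$

We next estimate the final delay $\Delta=|t'-t_1|$. We have

$$t'-t_1=\int_\Gamma\Big(1-\frac{\Lambda}{\bar a}\Big)dt=-\int_\Gamma\big(u+a'(0)s\big)dt+O((\gamma+M)m).$$

Since $\int_\Gamma\chi\,|dx|=0$, the first claim of Lemma 2 gives $\int_\Gamma(s+u)\,dt=O((\gamma+M)m)$.

The integral of $s-u$ is controlled by (7). With $X=\|w(t_1)-w(t_0)\|_2$, its endpoint term satisfies $|\Phi(x,t')-\Phi(x,t_0)|\le X+C\delta\Delta$. Absorbing the last term, we obtain

$$\Delta\le C\big((\gamma+M)\bar m+\|w(t_0)\|_2^2+X\big).$$

On the other hand, comparison through the point $(x,t')$ gives

$$|w_\sigma(x,t_1)-w_\sigma(x,t_0)|\le C\delta\Delta+C(\gamma+M)\bar m .$$

Take $L^2$ norms in these two inequalities and absorb $C\delta X$. This gives $X\le C(\gamma+M)\|w(t_0)\|_2$, and then

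$$\|\Delta\|_p\le C(\gamma+M)\|w(t_0)\|_p. \tag{19}$$

Finally, integrating the two systems along their respective rays gives

$$w_\sigma(x,t')-W_\sigma(x,t_1)=\int_\Gamma\chi\frac{F(w)}{\Lambda}|dx|-\int_{\bar\Gamma}\chi\frac{\bar F(W)}{\bar a}|dx| .$$

At the same state, $F/\Lambda-\bar F/\bar a=O((\gamma+M)|w|^2)$. The Lipschitz constant of $\bar F$ is $O(\gamma+M)$. Therefore

$$|(w_\sigma-W_\sigma)(x,t_1)|\le C\delta\Delta+C(\gamma+M)\Big(\delta\bar m+\int_{\bar\Gamma}|w-W|\,dt\Big).$$

Estimates (17) and (19) yield (18). ■

**Theorem 8.** Under the hypotheses of Theorem 6, let $(H,V)$ solve (3) with the same data, and put $e=(h-H,\,v-V)$. In a level conduit,

$$\sup_{t\ge0}\|e(t)\|_\infty\le C\,\frac{\epsilon\delta}{\kappa}. \tag{20}$$

For a general profile, with $\ell=\kappa^{-1}\delta\log(1/\delta)$,

$$\sup_{t\ge0}\|e(t)\|_2\le C\delta\ell,\qquad \sup_{t\ge0}\|e(t)\|_\infty\le C\delta\,\ell^{1/2}. \tag{21}$$

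*Proof.* We may assume $\delta\le1/2$ and, by approximation, that the solution is $C^1$. Take $p=\infty$ for (20) and $p=2$ for (21). Conversion between physical variables and invariants produces errors $O(|w|^2)$, whose $L^p$ norms are at most $C\epsilon\delta$.

Write $w^j=w(jT_0)$. We telescope over periods and use the nonexpansiveness of $S_t$. Applying (18) on complete periods and (17) on the remaining interval gives

$$\|e(t)\|_p\le C\epsilon\delta+C\delta\sum_{0\le jT_0\le t}\big(\gamma+\|w^j\|_\infty\big)\|w^j\|_p .$$

In a level conduit, (15) bounds the sum by $C\epsilon/\kappa$. This proves (20).

In general, (14) gives

$$\|e(t)\|_2\le C\epsilon\delta+C\kappa^{-1}\delta^2\log(1+\kappa\epsilon t).$$

This is at most $C\delta\ell$ for $t\le\delta^{-2}$. For $t\ge\delta^{-2}$, we have $\|(h,v)(t)\|_2\le C\delta^2/\kappa$ and

$$\|(H,V)(t)\|_2\le C\|(H,V)(\delta^{-2})\|_2\le C\delta\ell .$$

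The first bound in (21) follows. Both solutions are bounded in $H^1$ by $C\delta$, by (14) and Appendix B. The inequality $\|e\|_\infty^2\le C\|e\|_2\|e\|_{H^1}$ gives the second bound. ■

For fixed $\kappa$, the quadratic order in (20) cannot be improved. Take $a\equiv1$ and $h_0=v_0=\delta\varphi$ with $\varphi\in C_c^\infty(0,1)$. Before the pulse reaches an end, integration of (4) gives $w_+-W_+=-2\delta^2t\,(\varphi\varphi')(x-t)+O(\delta^3)$.

### 5.4. Where Regularity and Validity Stop

**Theorem 9.** Let $a\equiv1$ and $z\equiv0$, and fix a nonzero $\varphi\in C_c^\infty(0,1)$. The following hold for all sufficiently small $\delta>0$, with constants that may depend on $\varphi$.

1. If $0\le\kappa\le c\delta$, the solution of (1)–(2) with $h_0=v_0=\delta\varphi$ has gradient blow-up at a time between $c\delta^{-2}$ and $C\delta^{-2}$.
2. Replace (2) by $v(0,t)=v(1,t)=0$. For every $\kappa\in[0,\kappa_*]$, the solution with $h_0=v_0=\delta^2\varphi(x/\delta)$ has gradient blow-up by time $C/\delta$.

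In both cases the data have $C^1$ norm $O(\delta)$.

*Proof.* The amplitude is controlled by (5), so only the gradient can limit the lifespan.

*Part 1.* Here $|w|\le C\delta$. Under (6) with $\eta=R\delta$, Lemma 4 gives $|Y|\le C\delta+CR^2\delta^3(1+t)$. A continuity argument proves the lower bound on the lifespan.

For the upper bound we use Lemmas 2 and 3, which do not require (6). They give

$$k\,dt=\tfrac12\big(1-2u-\tfrac12s+O(\delta^2)\big)|dx| .$$

By (8), on every trip,

$$\int_\Gamma k\,dt=1-\tfrac54r_\Gamma+O(\delta^2). \tag{22}$$

Follow the right-moving ray from a point where $\varphi\varphi'>0$, and put $y=1/(\chi G)$. Initially $r=r_0=2\delta\varphi$ and $G=-2\delta\varphi'+O(\delta^2)$. Thus $r_0\,y(0)<0$, with $|r_0|$ comparable to $\delta$ and $|y(0)|$ comparable to $\delta^{-1}$.

Suppose the solution is $C^1$ up to $T_*=10|y(0)/r_0|\le C\delta^{-2}$. On this interval $\chi r=r_0+O(\kappa\delta^2t)=r_0+O(\kappa)$. As long as $|y|\le2|y(0)|$, Lemma 3 gives

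$$\dot y=-\chi k+O(\kappa).$$

The jumps of $y$ are $O(\kappa)$ and preserve its sign. When (22) is summed with the factor $\chi$, the leading terms alternate. So at any time by which $n$ trips have been completed,

$$y=y(0)+n\big(\tfrac54r_0+O(\delta^2+\kappa)\big)+O(1).$$

For small $\delta$ and $\kappa/\delta$, the bracket has the sign of $r_0$ and modulus at least $|r_0|$. Hence $y$ reaches zero before $T_*$, without first violating $|y|\le2|y(0)|$. This is impossible while $G$ is finite.

*Part 2.* Here $|w|\le C\delta^2$, and $G$ is continuous at both ends. Choose a ray with $G(0)\ge c\delta$ and put $y=1/G$. While $0<y\le2y(0)$, equation (10) gives $\dot y=-\tfrac12+O(\delta)$. Thus $y$ reaches zero within time $C/\delta$. ■

The term $z'V$ in (3) comes from the convective derivative of the pressure, so assumption A3 of [1] removes it. It must be kept when the drop is comparable to the pressure rise.

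**Proposition 10.** Fix $\kappa,b>0$. Let $a\equiv1$, $z=-b\epsilon x$ and $(h_0,v_0)=(\epsilon\sin(\pi x/2),0)$. Let $(H^0,V^0)$ solve (3) with the same data and with $z$ replaced by zero. For small $\epsilon$,

$$\sup_{t\ge0}\|(h-H^0,\,v-V^0)(t)\|_2\ge c\epsilon ,$$

where $c>0$ depends on $\kappa$ and $b$.

*Proof.* By Theorem 8, we may replace $(h,v)$ by the solution $(H,V)$ of (3), at a cost $o(\epsilon)$. Put $\omega=\pi/2$. The free mode

$$\epsilon\,(\sin\omega x\cos\omega t,\ -\cos\omega x\sin\omega t)$$

has residual $O(\epsilon^2)$ in both semilinear systems. By Appendix B, both solutions lie within $C\epsilon^2t$ of it in $L^2$.

The amplitude $\mathcal A=2\int_0^1(H\sin\omega x+iV\cos\omega x)\,dx$ satisfies

$$\mathcal A'+i\omega\mathcal A=2z'\!\int_0^1V\sin\omega x\,dx-2i\kappa\!\int_0^1\phi(V)\cos\omega x\,dx .$$

Subtract the corresponding equation for $(H^0,V^0)$. The friction terms differ by $O(\epsilon^3t)$. The slope term equals $(2b/\pi)\epsilon^2\sin\omega t+O(\epsilon^3t)$. Therefore

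$$e^{i\omega t}(\mathcal A-\mathcal A^0)=\frac{ib}{\pi}\epsilon^2t+O(\epsilon^2+\epsilon^3t^2).$$

Take $t$ to be a small fixed multiple of $1/\epsilon$. ■

### 5.5. Load Rejection and the Certificate

We now include the closure itself. Let $z=\mathrm{Ma}\,\zeta$ for a fixed profile $\zeta$, and impose on both systems the valve law

$$v(1,t)=\mathrm{Ma}\;\tau_v(t)\,\psi\big(h(1,t)/\mathrm{Ma}\big).$$

The opening $\tau_v\ge0$ is Lipschitz and vanishes for $t\ge T_c$. The characteristic $\psi$ is Lipschitz and nondecreasing. This includes the square-root orifice law as long as the driving head stays above a fixed positive fraction of the Joukowsky rise.

**Corollary 11.** Fix $\kappa>0$, $a$, $\zeta$, $\tau_v$, $\psi$ and $N$. Suppose that the initial states of (1) and (3) satisfy the boundary conditions, have $W^{1,\infty}$ norms at most $N\,\mathrm{Ma}$, and differ pointwise by at most $N\,\mathrm{Ma}^2$. For sufficiently small $\mathrm{Ma}$, the full solution is globally Lipschitz, and

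$$\sup_{t\ge0}\frac{\|e(t)\|_2}{\mathrm{Ma}}\le C\,\mathrm{Ma}\log\frac1{\mathrm{Ma}},\qquad \sup_{t\ge0}\frac{\|e(t)\|_\infty}{\mathrm{Ma}}\le C\Big(\mathrm{Ma}\log\frac1{\mathrm{Ma}}\Big)^{1/2}.$$

If $\zeta\equiv0$, both right sides can be replaced by $C\,\mathrm{Ma}$. The constants depend only on the fixed quantities.

*Proof.* At the valve, $w_+=s+\mathrm{Ma}\,\tau_v\psi(h/\mathrm{Ma})$ increases with $s$ at rate at least one. Solving for $s$ gives $w_-=2s-w_+=\mathcal B(t,w_+)$, where

$$|\partial_{w_+}\mathcal B|\le1,\qquad |\mathcal B(t,0)|\le C\,\mathrm{Ma},\qquad |\partial_t\mathcal B|\le C(\mathrm{Ma}+|w_+|).$$

For $w_+=O(\mathrm{Ma})$, the boundary maps of the two systems differ by $O(\mathrm{Ma}^2)$.

Each ray has a bounded number of reflections on $[0,T_c]$. Between them, (4) and the first identity of Appendix A give, for $g=\partial_tw_\sigma$,

$$|\dot r|\le C(\mathrm{Ma}+|w|)|w|,\qquad |\dot g|\le C\big(\mathrm{Ma}+|w|+|w_t|\big)|w_t| .$$

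A continuity argument yields $\|w\|_{W^{1,\infty}}\le C\,\mathrm{Ma}$ on this interval, and likewise for $W$. This is proved first for smooth compatible data and boundary laws, and then by approximation.

Thus $w$ satisfies the semilinear problem with initial, interior and boundary errors $O(\mathrm{Ma}^2)$. Integration along acoustic rays gives $\|w-W\|_\infty\le C\,\mathrm{Ma}^2$ on $[0,T_c]$.

From time $T_c$, apply Theorems 6 and 8 with $\delta\le C\,\mathrm{Ma}$. The mismatch at $T_c$ is controlled by the nonexpansiveness of $S_t$. The same $H^1$ interpolation gives the pointwise bound for an inclined conduit. ■

Division by $\mathrm{Ma}$ expresses head in units of the Joukowsky rise. By the triangle inequality, any $L^2$ or pointwise certificate for a surrogate of (3) becomes a certificate for (1) once the corresponding term in Corollary 11 is added. That term does not depend on the horizon. For a level conduit, this applies to the residual estimate of [1, Theorem 1] under its hypotheses.

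## 6. DISCUSSION

### 6.1. What the Analysis Establishes

A small Mach number justifies the semilinear model over a fixed number of transits. The proof of validity over the whole transient also uses the sign change at the reservoir. That sign change reduces steepening from a quadratic to a cubic effect, which quadratic friction can control. Theorem 9 shows that global regularity for all small data requires both the reservoir and the friction.

### 6.2. Limitations

The constants have not been evaluated, so the results do not yet give a numerical certificate for a particular plant. Instantaneous closure lies outside the Lipschitz class. We do not know whether the rates in (21) are optimal.

The proof follows a single ray through all its reflections. Junctions split rays, and surge tanks add dynamics at the boundary, so cascades require a further argument. Unsteady friction and column separation are not included in (1).

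## 7. CONCLUSION

Between a reservoir and a closed valve, quadratic friction prevents shocks for all Lipschitz data below a threshold proportional to the friction number, provided that the scaled elevation is small. The order of this threshold is sharp for weak friction. In the same regime, the semilinear water hammer model approximates the full equations uniformly for all time. For a high-head penstock, this conclusion requires the slope term in the continuity equation.

## APPENDIX A. PROOF OF LEMMA 3

Regard $\Lambda$ and $F$ as functions of $(r,\tilde r,x)$. Subscripts $1$ and $2$ denote derivatives in the first two arguments. Put $g=\partial_tw_\sigma$ and $\tilde g=\partial_tw_{-\sigma}$. Let $\tilde\Lambda=a-u$ and $\tilde F$ be the speed and source of the opposite family.

Differentiating (4) in time, and using $\sigma r_x=(F-g)/\Lambda$, gives

$$\dot g=\frac{g-F}{\Lambda}\,(\Lambda_1g+\Lambda_2\tilde g)+F_1g+F_2\tilde g .$$

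The relations $\dot{\tilde r}=\tilde g+\sigma\Lambda\tilde r_x$ and $\tilde F=\tilde g-\sigma\tilde\Lambda\tilde r_x$ give

$$\tilde g=\frac{\tilde\Lambda\,\dot{\tilde r}+\Lambda\tilde F}{2a}.$$

Set

$$\beta=\frac{\Lambda_2\tilde\Lambda}{2a\Lambda},\qquad \mathcal N=F_2-\frac{F\Lambda_2}{\Lambda}=O(\mu).$$

Define $\alpha$ by $\alpha(0)=1$ and $\alpha'/\alpha=-z'\Lambda_1(0,0,x)/\bar a^2$, and let

$$A=\alpha(x)\exp\Big(-\int_{-r}^{\tilde r}\beta(r,y,x)\,dy\Big),\qquad P=-\int_r^{\tilde r}\frac{A\mathcal N\tilde\Lambda}{2a}(r,y,x)\,dy .$$

The function $A$ does not depend on $\sigma$. The integrand defining $P$ is a $C^1$ function plus $\kappa|r-y|$ times a $C^1$ function. Hence $P$ is $C^1$, with

$$P=O(\mu|w|),\qquad P_1=O(\mu),\qquad P_x=O(\gamma|w|).$$

By construction, $A_2=-A\beta$ and $P_2=-A\mathcal N\tilde\Lambda/(2a)$. These identities cancel every term containing $\dot{\tilde r}$ in the derivative of $G=Ag+P$. Since $F,\tilde F=O(\mu|w|)$, the remaining terms are

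$$\dot G=\frac{A\Lambda_1}{\Lambda}g^2+Ag\Big(F_1+\sigma\Lambda\frac{A_x}{A}+O(\mu|w|)\Big)+O(\mu|w|).$$

Now $F_1=-\kappa|u|+\sigma z'\Lambda_1/\bar a$ and $A_x/A=\alpha'/\alpha+O(\gamma|w|)$. By the choice of $\alpha$, the large bracket equals $-\kappa|u|+O(\mu|w|)$. Substituting $Ag=G-P$ proves (10).

At a closed end, $r=\tilde r$, $g=\tilde g$ and $P=0$, so $G$ is continuous. At the reservoir, $\tilde r=-r$, $\tilde g=-g$ and $A=1$. There $G^{\rm out}+G^{\rm in}=P^{\rm out}+P^{\rm in}=O(\mu|r|)$.

If $a\equiv1$ and $z\equiv0$, then $\alpha=1$, $\Lambda_1=\tfrac12$ and $\beta=-\tfrac14+O(|w|)$. This gives $A=1+s/2+O(|w|^2)$. ■

## APPENDIX B. THE SEMILINEAR FLOW

Local Lipschitz solutions of (3) are obtained by integration along acoustic rays. They continue as long as they remain bounded.

Let $\bar\rho=\rho(-z)$, so that $\bar\rho'=-z'\bar\rho/\bar a^2$, and define

$$\|(H,V)\|_*^2=\int_0^1\bar\rho\,\big(H^2/\bar a^2+V^2\big)dx .$$

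For two solutions, integration by parts removes all the linear terms and leaves

$$\frac12\frac{d}{dt}\|(H-\hat H,V-\hat V)\|_*^2=-\kappa\int_0^1\bar\rho\,(V-\hat V)\big(\phi(V)-\phi(\hat V)\big)dx\le0 .$$

If one of the two functions has an interior residual, their distance increases by at most the time integral of the $\|\cdot\|_*$ norm of that residual.

Apply the inequality to the zero solution and to time translates. This bounds $\|(H,V)\|_2$ and $\|(H_t,V_t)\|_2$ by $C\delta$. The first equation of (3) then bounds $\|V_x\|_2$, and hence $\|V\|_\infty$. The second equation bounds $\|H_x\|_2$. The solution is therefore global, with $H^1$ norm at most $C\delta$.

In a level conduit, the difference $U=W-\hat W$ satisfies

$$(\partial_t+\sigma\partial_x)U_\sigma=-q\,(U_\sigma-U_{-\sigma}),$$

where $q\ge0$ because $\phi$ is increasing. Reflections preserve $|U_\sigma|$, so $\|U(t)\|_\infty$ is nonincreasing.
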